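# A Cube-Root Law for the Joint Release of Spatio-Temporal Means with User-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy can be gained by releasing the sample means of many spatio-temporal grids jointly, instead of composing single-grid mechanisms, under pure user-level $\varepsilon$-differential privacy. The number of samples of each user in each grid is public, each user occupies at most $k$ grids, and the error on a grid is the worst-case expected absolute error. For $e^{-k^{1/3}}\le\varepsilon\le1$, the largest possible gain is $\Theta(k^{1/3})$. We first prove a lower bound for every occupancy pattern: whatever errors a private mechanism achieves, clipping with independent Laplace noise achieves them up to a factor $O(k^{1/3})$, on all grids at once. We then construct a matching example, in which grid popularities follow Zipf's law. On it, a joint mechanism, not known to be efficient, estimates every grid sum with error $O(k^{2/3}/\varepsilon)$. Every adaptive composition of single-grid mechanisms has error $\Omega(k/\varepsilon)$ on some grid. If each user's grids must be contiguous and $1/k\le\varepsilon\le1$, the largest gain is $\Theta(\log 2k)$.

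## I. Introduction

Traffic data are commonly divided into *grids*, each consisting of a small area and a timeslot, and a mean speed is published for each grid. A vehicle contributes many samples to many grids, and user-level differential privacy (DP) must protect all of them together. Rameshwar et al. [1] studied a single grid. They designed mechanisms that clip contributions and add Laplace noise, and chose the clipping level by a minimax analysis. They closed by asking whether several grids can be released simultaneously so as to reduce the loss due to composition.

Rameshwar and Tandon [2] formalized this question using a public *occupancy array*, and lowered the composed privacy loss by suppressing contributions. In [3], they found the best clipping rule within a class of Laplace mechanisms. Krichene et al. [4] used weights to divide a user's budget among tasks of skewed popularity, under Rényi DP. These works optimize within particular families of mechanisms. If users occupy $k$ grids, composition multiplies the noise by about $k$. Advanced composition reduces this factor to about $\sqrt{k\log(1/\delta)}$, but gives up pure DP [5]. To our knowledge, it was not known whether any pure DP mechanism can save a power of $k$.

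In this paper, we show that one can, and we identify the power. Throughout, privacy is pure, $0<\varepsilon\le1$, the occupancy array is public, and the error on a grid is the expected absolute error on the worst dataset for that grid.

First, consider an arbitrary array with $L$ users and $G$ grids. Given the errors of any $\varepsilon$-DP mechanism, a linear program finds clipping weights and Laplace scales whose error on every grid is larger by a factor of at most
$$O\big(\min\{k^{1/3}+\ln(1/\varepsilon),\ \ln 2G,\ \ln 2L\}\big).$$
The logarithmic bounds use the packing method of Hardt and Talwar [6]. The bound in terms of $k$ needs a second inequality, which we prove with a leave-one-out test in the tradition of fingerprinting [7], [8]. Our test is a product rather than an inner product. This avoids merging users into groups as in [8], which would increase $k$.

Next, let each user occupy grid $g$ independently with probability $p_g$, where $p_1\ge p_2\ge\cdots\ge L^{-1/2}$. If $L\ge(G/\varepsilon)^6$ and $\sum_gp_g\ge\ln L$, then with high probability the minimax error for the grid sums is of order
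$$\frac1\varepsilon\Big(\max_g gp_g+\sqrt{\textstyle(\sum_gp_g)\ln L}\Big).$$
The best composition, even an adaptive one, has error of order $\sum_gp_g/\varepsilon$. For a Zipf profile, the ratio is of order $k^{1/3}$.

Our joint mechanism uses the likelihood envelope of Borgs et al. [9]. Fitzsimons [10] recently applied such an envelope to query release, and we borrow his grouping of distances into blocks of width about $1/\varepsilon$. The new ingredients are a restriction of the envelope to "balanced" datasets, and a bound on its mass that uses the expansion of the array.

Section II formulates the problem, and Section III describes the two algorithms. Section IV proves the lower bound for all arrays, and Section V treats random arrays. Section VI combines them into the cube-root law, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $u^+=\max\{u,0\}$. The projection onto $[-1,1]$ is $\Pi$, total variation distance is $\mathrm{TV}$, and $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. The letters $C,c$ denote positive absolute constants, and all implied constants are absolute.

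Besides the Chernoff and Hoeffding bounds, we use two standard facts.

* **(F1)** [11, Sec. 2.5] If $\mathbb E e^{\theta Z_i}\le e^{\theta^2v/2}$ for all $\theta>0$ and $i\in[N]$, then $\mathbb E\max_iZ_i\le\sqrt{2v\ln N}$.
* **(F2)** [11, Thm. 6.10, rescaled] If $V$ is a convex function of independent $[-1,1]$-valued variables and is $\Lambda$-Lipschitz in the Euclidean norm, then $\Pr[V>\mathbb EV+v]\le e^{-v^2/(8\Lambda^2)}$ for $v>0$.

### B. Problem Formulation

User $\ell\in[L]$ contributes $m_{\ell g}\ge0$ samples from $[0,U]$ to grid $g\in[G]$. The array $\mathbf m=(m_{\ell g})$ is public. We set
$$N_g=\sum_\ell m_{\ell g}\ge1,\qquad \mathcal G_\ell=\{g:m_{\ell g}>0\},\qquad k=\max_\ell|\mathcal G_\ell|.$$

Write the mean of user $\ell$'s samples in grid $g$ as $U(1+x_{\ell g})/2$, and put $x_{\ell g}=0$ if $m_{\ell g}=0$. The sample mean of grid $g$ is then
$$f_g=\frac U2+\frac U{2N_g}\sum_\ell m_{\ell g}x_{\ell g}.$$
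Let $\mathcal X\subseteq[-1,1]^{L\times G}$ be the set of all such $x$, and let $d(x,x')$ count the rows in which $x$ and $x'$ differ. Our algorithms read only $x$. In lower bounds, we identify $x$ with the dataset in which all samples of user $\ell$ in grid $g$ equal $U(1+x_{\ell g})/2$.

For a mechanism $M$ with values in $\mathbb R^G$, define
$$E_g(M)=\sup_{\mathcal D}\mathbb E|M_g(\mathcal D)-f_g(\mathcal D)|,\qquad E_{\rm sum}(M)=\max_g\frac{2N_g}{U}E_g(M).$$
Thus $E_{\rm sum}$ is the largest error in estimating a *grid sum* $\sum_\ell m_{\ell g}x_{\ell g}$. We may assume that these errors are finite, by projecting onto $[0,U]$.

### C. User-Level Privacy and Composition

A mechanism is (user-level) $\varepsilon$-DP if $\Pr[M(\mathcal D)\in A]\le e^\varepsilon\Pr[M(\mathcal D')\in A]$ for all measurable $A$ and all $\mathcal D,\mathcal D'$ that differ only in the sample values of one user. We always assume $0<\varepsilon\le1$.

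**Definition II.1.** A *gridwise* $\varepsilon$-DP mechanism is a function of an $\varepsilon$-DP transcript $\omega$ whose density, with respect to a fixed measure, has the form $\prod_g\psi_g(\omega,\mathcal D_g)$. Here $\mathcal D_g$ denotes the samples in grid $g$.

This is the usual factorization of a communication protocol (cf. [12]). It covers procedures that repeatedly select a grid and publish a message computed from that grid's samples and the earlier messages. Only the whole transcript must be private, so any valid privacy accounting is allowed. In particular, the class contains all compositions of the algorithms in [1].

**Definition II.2.** The *gain* $\gamma(\mathbf m,\varepsilon)$ is the infimum of all $\gamma$ with the following property: for every $\varepsilon$-DP mechanism $M$, some gridwise $\varepsilon$-DP mechanism $M'$ satisfies $E_g(M')\le\gamma E_g(M)$ for all $g$.

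## III. Algorithms

### A. Flow-Clipping

This gridwise algorithm takes target errors $E_1,\dots,E_G>0$. Put
$$a_{\ell g}=\frac{Um_{\ell g}}{8N_gE_g},\qquad a(T,g)=\sum_{\ell\in T}a_{\ell g}\quad(T\subseteq[L]).\tag{1}$$
Then $f_g=U/2+4E_g\sum_\ell a_{\ell g}x_{\ell g}$.

> **Algorithm 1: Flow-Clipping**
> 1. Minimize $B=\max_\ell\sum_gb_{\ell g}$, subject to $0\le b_{\ell g}\le a_{\ell g}$ and $\sum_\ell(a_{\ell g}-b_{\ell g})\le1$ for all $g$.
> 2. For each $g$, release $U/2+4E_g\big(\sum_\ell b_{\ell g}x_{\ell g}+Z_g\big)$, with independent $Z_g\sim\mathrm{Lap}(2B/\varepsilon)$.

Its analysis is a standard max-flow argument; flows were used earlier to bound sensitivity in [13]. Define
$$\Gamma(a)=\max_{T\ne\emptyset}\frac1{\varepsilon|T|}\sum_g(a(T,g)-1)^+ .$$

**Lemma III.1.** *Flow-Clipping is gridwise $\varepsilon$-DP, and its error on grid $g$ is at most $4(1+2\Gamma(a))E_g$.*

*Proof.* The vector $(\sum_\ell b_{\ell g}x_{\ell g})_g$ has $\ell_1$-sensitivity at most $2B$, which gives privacy. Adding bias and noise, the error is at most $4E_g(1+2B/\varepsilon)$. It remains to show $B\le\varepsilon\Gamma(a)$.

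Build a network with three kinds of arcs:

* source $\to g$, of capacity $(a([L],g)-1)^+$;
* $g\to\ell$, of capacity $a_{\ell g}$;
* $\ell\to$ sink, of capacity $\varepsilon\Gamma(a)$.

A cut with grids $S$ and users $T$ on the source side has capacity
$$\sum_{g\notin S}(a([L],g)-1)^++\sum_{g\in S}a([L]\setminus T,g)+\varepsilon\Gamma(a)|T|.$$
This is at least $\sum_g(a([L],g)-1)^+$, because $(a([L],g)-1)^+\le a([L]\setminus T,g)+(a(T,g)-1)^+$. Hence some flow saturates all source arcs. Its values on the middle arcs form an admissible $b$ with row sums at most $\varepsilon\Gamma(a)$. ∎

### B. Balanced-Envelope

This joint algorithm applies to arrays with entries in $\{0,1\}$ and has a parameter $\mu>0$. Put
$$\alpha=\frac{\varepsilon}{1300\mu},\qquad F_g(x)=\alpha\sum_\ell x_{\ell g},\qquad q(z)=\prod_{g=1}^G\frac1{\pi\cosh z_g}.$$
Each factor of $q$ is a symmetric probability density with variance $\pi^2/4$.

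Call $(x,y)\in\mathcal X\times\mathbb R^G$ *balanced* if
$$\Big|\sum_{g>j}x_{\ell g}\tanh\big(y_g-F_g(x)\big)\Big|<6\mu\qquad\text{for all }\ell\in[L]\text{ and integers }0\le j<G.\tag{2}$$
Informally, no user's data are strongly aligned with the noise $y-F(x)$.

> **Algorithm 2: Balanced-Envelope**
> 1. On input $x$, define
> $$w_x(y)=\sup_{x'\in\mathcal X}e^{-\varepsilon d(x,x')/2}\,q(y-F(x'))\,\mathbb 1\{(x',y)\text{ is balanced}\}.$$
> 2. Draw $Y$ with density $w_x/\int w_x$.
> 3. Release $Y_g/\alpha$ as the estimate of the $g$-th grid sum.

Condition (2) is open in $y$, so $w_x$ is lower semicontinuous and hence measurable.

**Lemma III.2.** *If $0<\int w_x<\infty$ for all $x$, then Balanced-Envelope is $\varepsilon$-DP.*

*Proof.* Changing one row of $x$ changes each $d(x,x')$ by at most one. So $w_x(y)$ and $\int w_x$ each change by a factor of at most $e^{\varepsilon/2}$. ∎

## IV. On Minimax Error Bounds for Arbitrary Occupancy Arrays

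Fix an $\varepsilon$-DP mechanism $M$ and positive numbers $E_g\ge E_g(M)$. Define $a$ by (1), and let $Y_g=(M_g-U/2)/(4E_g)$. Then $Y$ is $\varepsilon$-DP and
$$\mathbb E\Big|Y_g(x)-\sum_\ell a_{\ell g}x_{\ell g}\Big|\le\frac14\qquad\text{for all }x\in\mathcal X,\ g\in[G].\tag{3}$$
Compare two inputs that differ only in having $x_{\ell g}=1$ or $x_{\ell g}=-1$. Privacy and the triangle inequality give $2a_{\ell g}\le(1+e^\varepsilon)/4$, so
$$a_{\ell g}\le1/2.\tag{4}$$
In particular, $E_g(M)$ has a positive lower bound that does not depend on $M$. It follows that $\gamma(\mathbf m,\varepsilon)\ge1$, since a smaller factor could be iterated.

The first lemma applies packing to a random subset of the users.

**Lemma IV.1.** *For every $T\subseteq[L]$ and $h\ge1$,*
$$|\{g:a(T,g)\ge h\}|\le64\,\varepsilon|T|/h.$$

*Proof.* Let $S=\{g:a(T,g)\ge1\}$, and draw $\sigma$ uniformly from $\{\pm1\}^S$. Let $x^\sigma_{\ell g}=\sigma_g$ for $\ell\in T$ and $g\in S\cap\mathcal G_\ell$, with all other entries zero. Let $\hat\sigma(x)\in\{\pm1\}^S$ record the signs of the $Y_g(x)$.

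By (3), $\hat\sigma_g(x^\sigma)=\sigma_g$ with probability at least $3/4$. Jensen's inequality and group privacy give
$$e^{|S|/4}\le\mathbb Ee^{\langle\sigma,\hat\sigma(x^\sigma)\rangle/2}\le e^{\varepsilon|T|}\,\mathbb Ee^{\langle\sigma,\hat\sigma(0)\rangle/2}\le e^{\varepsilon|T|+|S|/8}.$$
Thus $|S|\le8\varepsilon|T|$, which settles the case $h\le8$.

For $h>8$, form $T'$ by keeping each user of $T$ independently with probability $4/h$. If $a(T,g)\ge h$, then $a(T',g)$ has mean $\nu\ge4$. By (4), its variance is at most $\nu/2$, so Chebyshev's inequality gives $\Pr[a(T',g)\ge1]\ge1/2$. Applying the first part to $T'$ and taking expectations,
$$\tfrac12|\{g:a(T,g)\ge h\}|\le8\varepsilon\cdot4|T|/h.\qquad∎$$

Summing this bound over dyadic values of $h$ costs a factor equal to the number of scales, which is not bounded in terms of $k$. The next lemma controls all the largest scales together.

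**Lemma IV.2.** *Let $0<\lambda\le1$, let $T\subseteq[L]$ have size $n\ge1$, and let $S\subseteq[G]$ satisfy $|S|\le\varepsilon^2ne^{-\lambda^2k}/k^2$. Then*
$$\sum_{g\in S}a(T,g)\le24\,\varepsilon n/\lambda.$$

*Proof.* Let $X_{\ell g}$ be independent uniform signs for $\ell\in T$ and $g\in S\cap\mathcal G_\ell$, with all other entries zero. For $\ell\in T$ and $v\in[-1,1]^S$, define
$$\Psi_\ell(v)=\prod_{g\in S}(1+\lambda v_gX_{\ell g})\ge0.$$
For fixed $v$, this has mean $1$ and second moment at most $(1+\lambda^2)^k\le e^{\lambda^2k}$.

For $g\in S$, let $R_g=Y_g(X)-\sum_\ell a_{\ell g}X_{\ell g}$, and put
$$s_g=\Pi(R_g),\qquad s^\ell_g=\Pi(R_g+a_{\ell g}X_{\ell g}),\qquad I_g=\mathbb 1\{|R_g|\le1/2\}.$$
By (3), $\mathbb EI_g\ge1/2$.

*Step 1: privacy.* The vector $s^\ell$ is a function of the output $Y$ and the rows of $X$ other than $\ell$. Suppose that $Y$ were instead produced from $X$ with row $\ell$ set to zero. Then $s^\ell$ would be independent of that row, and $\Psi_\ell(s^\ell)$ would have mean $1$. Applying privacy conditionally on $X$ gives
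$$\mathbb E\Psi_\ell(s^\ell)\le e^\varepsilon\le1+2\varepsilon.\tag{5}$$

*Step 2: accuracy.* Since $\Pi$ is nondecreasing, $(s_g^\ell-s_g)X_{\ell g}\ge0$. If $I_g=1$, this quantity equals $a_{\ell g}$, by (4). As $0\le1+\lambda s_gX_{\ell g}\le2$, we get
$$1+\lambda s_g^\ell X_{\ell g}\ge(1+\lambda s_gX_{\ell g})\big(1+\tfrac\lambda2a_{\ell g}I_g\big).$$
Multiplying over $g\in S$ yields
$$\Psi_\ell(s^\ell)\ge c_\ell(I)\Psi_\ell(s),\qquad c_\ell(I):=1+\frac\lambda2\sum_{g\in S}a_{\ell g}I_g\le2k.\tag{6}$$

*Step 3: uniformity.* The pair $(s,I)$ depends on $X$, but it is the same for all users. We therefore bound
$$\Xi=\max_{v\in[-1,1]^S,\ J\in\{0,1\}^S}\ \sum_{\ell\in T}c_\ell(J)\big(1-\Psi_\ell(v)\big).$$
The sum is affine in each $v_g$. So the maximum is attained at one of the $4^{|S|}$ pairs with $v\in\{\pm1\}^S$.

For a fixed pair, the variables $\xi_\ell=c_\ell(J)\Psi_\ell(v)$ are independent and nonnegative. They have mean $c_\ell(J)$ and second moment at most $4k^2e^{\lambda^2k}$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbb Ee^{\theta(\mathbb E\xi_\ell-\xi_\ell)}\le e^{\theta^2\mathbb E\xi_\ell^2/2}$ for $\theta>0$. By (F1) and the hypothesis on $|S|$,
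$$\mathbb E\,\Xi\le\sqrt{8nk^2e^{\lambda^2k}|S|\ln4}\le4\varepsilon n.$$

Combining this with (5) and (6),
$$n+\frac\lambda4\sum_{g\in S}a(T,g)\le\mathbb E\sum_{\ell\in T}c_\ell(I)\le\sum_{\ell\in T}\mathbb E\Psi_\ell(s^\ell)+\mathbb E\,\Xi\le n+6\varepsilon n.\qquad∎$$

A hexagon and a timeslot can be indexed by a point of $\mathbb Z^3$. Call an array *contiguous* if its grids are distinct points of $\mathbb Z^3$ and each $\mathcal G_\ell$ is connected, where points at $\ell_\infty$-distance one are adjacent.

**Theorem IV.1.** *Let $0<\varepsilon\le1$. For every array and every $\varepsilon$-DP mechanism $M$, Flow-Clipping with targets $E_g=E_g(M)$ has error at most*
$$C\min\{k^{1/3}+\ln(1/\varepsilon),\ \ln2G,\ \ln2L\}\cdot E_g(M)$$
*on every grid $g$. For contiguous arrays, its error is also at most $C\ln(2k)E_g(M)$.*

*Proof.* By Lemma III.1, it suffices to bound $\Gamma(a)$. Fix $T$ of size $n\ge1$. Let $h_1\ge h_2\ge\cdots$ list those values $a(T,g)$ that are at least $1$. By Lemma IV.1, the list has at most $\min\{G,64\varepsilon n\}$ terms, and
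$$h_i\le64\varepsilon n/i.\tag{7}$$
Summing (7) gives the bounds $\ln2G$ and $\ln2L$.

Next, take $\lambda=k^{-1/3}$ and $i_0=\varepsilon^2ne^{-k^{1/3}}/k^2$. Apply Lemma IV.2 to the terms with $i\le i_0$, and (7) to the others:
$$\sum_ih_i\le24\varepsilon nk^{1/3}+64\varepsilon n\Big(1+\ln\frac{64\varepsilon n}{i_0}\Big).$$
The logarithm equals $k^{1/3}+\ln(64k^2/\varepsilon)$, which gives the first bound.

For a contiguous array, tile $\mathbb Z^3$ by cubes of $k^3$ points. Each $\mathcal G_\ell$ meets at most eight cubes. For a cube $Q$, let $T_Q$ be the set of users in $T$ who occupy a grid of $Q$. Applying (7) to $T_Q$ gives
$$\sum_{g\in Q}(a(T,g)-1)^+\le64\varepsilon|T_Q|(1+3\ln k).$$
Summing over $Q$ and using $\sum_Q|T_Q|\le8n$ finishes the proof. ∎

## V. Results for Random Occupancy Arrays

### A. Setup

Let the entries $m_{\ell g}\sim\mathrm{Bernoulli}(p_g)$ be independent. A similar model of skew is used in [4]. Put
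$$\kappa=\sum_gp_g,\qquad\mu=\max_ggp_g+\sqrt{\kappa\ln L}.$$

**Theorem V.1.** *Suppose that $0<\varepsilon\le1$, $\ 1\ge p_1\ge\dots\ge p_G\ge L^{-1/2}$, $\ L\ge(G/\varepsilon)^6$ and $\kappa\ge\ln L$. With probability at least $1-C/L$, the array has $k\le6\kappa$ and*
$$\inf_{M\ \varepsilon\text{-DP}}E_{\rm sum}(M)=\Theta\Big(\frac\mu\varepsilon\Big),\qquad\inf_{M\text{ gridwise }\varepsilon\text{-DP}}E_{\rm sum}(M)=\Theta\Big(\frac\kappa\varepsilon\Big).$$
*Balanced-Envelope attains the first rate.*

The rest of this section proves the theorem. We may assume $L\ge4$, so that $\mu\ge\ln L$ and $\mu^2\ge\kappa$. Take $\alpha$ from Section III-B, and write
$$n_g(T)=\sum_{\ell\in T}m_{\ell g},\qquad H(u)=\min\{u,u^2\}.$$

**Lemma V.1.** *With probability at least $1-C/L$, the following hold.*

1. *$k\le6\kappa$, and $N_g\ge Lp_g/2$ for all $g$.*
2. *Each user occupies at most $6\mu$ grids in each block $[2^j,2^{j+1})$, $j\ge0$.*
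3. *For every real $t>0$ and every $T$ with $|T|\le t$, we have $\sum_{g>r}H(\alpha n_g(T))\le20r$, where $r=\alpha\mu t$.*

*Proof.* A sum of independent Bernoulli variables with mean at most $\nu$ exceeds $6\nu$ with probability at most $2^{-6\nu}$. A user's expected number of grids is $\kappa$ in total and at most $\mu$ in each block. Also, $\Pr[N_g<Lp_g/2]\le e^{-\sqrt L/8}$. Union bounds give items 1 and 2.

For item 3, monotonicity lets us assume $t=|T|\ge1$. The function $W(n)=\min\{n,\alpha n^2\}=H(\alpha n)/\alpha$ is nondecreasing and $2$-Lipschitz. Hence $\varphi=e^{W/4}$ satisfies $\varphi(n+1)\le\varphi(n+2)\le e\,\varphi(n)$.

Let $n\sim\mathrm{Bin}(t,p_g)$ and $\nu=tp_g$. Writing $n^2=n+n(n-1)$ and size-biasing,
$$\mathbb E[n^2\varphi(n)]\le\nu\,\mathbb E\varphi(n+1)+\nu^2\,\mathbb E\varphi(n+2)\le e(\nu+\nu^2)\,\mathbb E\varphi(n).$$
By the convexity of $u\ln u$ and the bound $W(n)\le\alpha n^2$,
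$$\ln\mathbb E\varphi(n)\le\frac{\mathbb E[\varphi(n)\ln\varphi(n)]}{\mathbb E\varphi(n)}\le\alpha(\nu+\nu^2).$$

Now $p_g\le\mu/g$, $\ \sum_{g>r}g^{-2}\le2/r$ and $\alpha\kappa\le\mu$. Summing over the independent grids $g>r$ gives
$$\ln\mathbb E\exp\Big(\frac14\sum_{g>r}W(n_g(T))\Big)\le\alpha t\kappa+\frac{2\alpha t^2\mu^2}r\le3\mu t.$$
So $\sum_{g>r}W(n_g(T))>20\mu t$ has probability at most $e^{-2\mu t}\le L^{-2t}$. There are at most $L^t$ sets of size $t$, and $\sum_{t\ge1}L^{-t}\le2/L$. ∎

From now on, fix an array with these three properties.

### B. Accuracy of Balanced-Envelope

Fix $x\in\mathcal X$, and write $z=y-F(x)$. The main step bounds, all at once, the likelihoods of the balanced datasets near $x$.

**Lemma V.2.** *Let $t>0$ and $r=\alpha\mu t$. There is a measurable function $Q_t\ge0$ such that $q(y-F(x'))\le Q_t(z)$ whenever $d(x,x')\le t$ and $(x',y)$ is balanced. Moreover,*
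$$\int Q_t(z)\,dz\le3e^{317r},\qquad\int|z_g|\,Q_t(z)\,dz\le3e^{317r}\quad\text{for all }g.$$

*Proof.* Let $T$ be the set of rows in which $x$ and $x'$ differ, and let $z'=y-F(x')$. Put
$$u_g(T)=\alpha\sum_{\ell\in T}x_{\ell g},\qquad u'_g=\alpha\sum_{\ell\in T}x'_{\ell g}.$$
Then $z+u(T)=z'+u'$, and both $|u_g(T)|$ and $|u'_g|$ are at most $\alpha n_g(T)$. We treat the popular grids $g\le r$ and the other grids separately.

*Step 1: the grids $g\le r$.* For each $j\ge0$ with $2^j\le r$, let $B_j$ be the set of grids $g\le r$ in $[2^j,2^{j+1})$. Let $\theta_j=2^j/r\le1$. By Lemma V.1(2),
$$\sum_{g\in B_j}|z_g-z'_g|\le2\alpha\cdot6\mu t=12r.$$
Since $(\pi\cosh v)^{-1}\le e^{-|v|}\le e^{-\theta_j|v|}$ and $|B_j|\le2^j$,
$$\prod_{g\in B_j}\frac1{\pi\cosh z'_g}\le e^{12\cdot2^j}\Big(\frac2{\theta_j}\Big)^{2^j}\prod_{g\in B_j}\frac{\theta_j}2e^{-\theta_j|z_g|}.$$
The logarithm of the prefactor is $2^j\big(12+\ln(2r/2^j)\big)\le13\sqrt{r2^j}$. These terms sum to at most $45r$. So the factors of $q(z')$ with $g\le r$ are together at most $e^{45r}$ times a product of Laplace densities in $z$, each of scale at most $r$.

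*Step 2: the grids $g>r$.* The function $\phi=\ln\cosh$ has $\phi'=\tanh\in[-1,1]$ and $0\le\phi''\le1$. Hence
$$0\le\phi(v+u)-\phi(v)-u\tanh v\le2H(|u|).$$
Apply the left inequality at $z_g$ and the right one at $z'_g$. As $z+u(T)=z'+u'$, this gives
$$\phi(z_g)-\phi(z'_g)\le u'_g\tanh z'_g+2H(\alpha n_g(T))-u_g(T)\tanh z_g.$$
Sum over $g>r$. The first terms total at most $6r$, because $(x',y)$ is balanced. The second terms total at most $40r$, by Lemma V.1(3). The third terms total at most
$$V(z):=\max_{|T|\le t}\Big(-\sum_{g>r}u_g(T)\tanh z_g\Big).$$

Let $\rho$ be the product density whose factors are the Laplace densities of Step 1 for $g\le r$, and $(\pi\cosh z_g)^{-1}$ for $g>r$. We have shown that
$$q(z')\le Q_t(z):=e^{91r+V(z)}\rho(z),$$
and $Q_t$ does not depend on $x'$.

*Step 3: an exponential moment.* Let $Z\sim\rho$. The variables $\tanh Z_g$ are independent, symmetric and bounded by one. By Hoeffding's lemma, (F1) and $k\le6\kappa$,
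$$\mathbb EV(Z)\le\alpha t\,\mathbb E\max_\ell\Big|\sum_{g>r}x_{\ell g}\tanh Z_g\Big|\le\alpha t\sqrt{12\kappa\ln2L}\le5r.$$

Define $V^\circ$ in the same way as $V$, but keep, for each $T$, only the terms with $\alpha n_g(T)\le1$. By Lemma V.1(3), the discarded coefficients have $\ell_1$-norm at most $20r$, and the retained ones have squared $\ell_2$-norm at most $20r$. Thus $|V-V^\circ|\le20r$ and $\mathbb EV^\circ\le25r$. Also, $V^\circ$ is a convex, $\sqrt{20r}$-Lipschitz function of $(\tanh Z_g)_{g>r}$. By (F2), for $v>0$,
$$\Pr[V(Z)>45r+v]\le e^{-v^2/(160r)}\le e^{360r-3v}.$$
Integrating this tail gives $\mathbb Ee^{2V(Z)}\le e^{90r}(1+2e^{360r})\le3e^{450r}$.

Finally, $(\mathbb EZ_g^2)^{1/2}\le\max\{\pi/2,\sqrt2\,r\}$ for every $g$. By Cauchy–Schwarz, both integrals in the lemma are at most $3(1+r)e^{316r}\le3e^{317r}$. ∎

**Proposition V.1.** *Balanced-Envelope is $\varepsilon$-DP, and its error satisfies $E_{\rm sum}\le26/\alpha=O(\mu/\varepsilon)$.*

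*Proof.* Let $Z\sim q$. By Hoeffding's inequality, $(x,F(x)+Z)$ fails to be balanced with probability at most
$$2LG\,e^{-36\mu^2/(12\kappa)}\le2G/L^2\le1/2.$$
Taking $x'=x$ in the definition of $w_x$ therefore shows that $\int w_x\ge1/2$.

Let $t_i=2i/\varepsilon$. A dataset $x'$ with $t_{i-1}\le d(x,x')\le t_i$ has $e^{-\varepsilon d(x,x')/2}\le e^{-(i-1)}$. Hence
$$w_x(y)\le\sum_{i\ge1}e^{-(i-1)}Q_{t_i}(z).$$
Since $317\alpha\mu t_i\le i/2$, Lemma V.2 bounds both $\int w_x$ and $\int|z_g|\,w_x$ by $3e\sum_{i\ge1}e^{-i/2}<13$. Privacy follows from Lemma III.2, and $\mathbb E|Y_g-F_g(x)|\le26$ for every $x$ and $g$. ∎

### C. Lower Bounds

**Lemma V.3.** *On any array with entries in $\{0,1\}$, every gridwise $\varepsilon$-DP mechanism has*
$$E_{\rm sum}\ge\frac{\sum_gN_g}{6(2\varepsilon L+G)}.$$

*Proof.* We use inputs whose occupied entries are $\pm1$. Let $P_x$ be the law of the transcript, and let $x^{\ell g}$ be $x$ with entry $(\ell,g)$ flipped.

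Fix $x$ and $\ell$, and let $\rho_g=dP_{x^{\ell g}}/dP_x$. By the factorization in Definition II.1, flipping the entries of any set $A\subseteq\mathcal G_\ell$ has likelihood ratio $\prod_{g\in A}\rho_g$. Almost surely, all these products are at least $e^{-\varepsilon}$. Choosing $A=\{g:\rho_g<1\}$ gives $\sum_g(1-\rho_g)^+\le\varepsilon$. Taking expectations under $P_x$,
$$\sum_{g\in\mathcal G_\ell}\mathrm{TV}(P_x,P_{x^{\ell g}})\le\varepsilon.\tag{8}$$

Draw $X$ with independent columns. In column $g$, let the number of $+1$ entries be uniform on $\{0,\dots,N_g\}$, and let their positions be uniform. Fix $g$, and condition on the other columns.

Switch the entries of column $g$ from $-1$ to $+1$ in a uniformly random order, producing inputs $x^0,\dots,x^{N_g}$. Put $\tau_i=\mathbb E\,\mathrm{TV}(P_{x^i},P_{x^{i+1}})$. The pair $(x^i,x^{i+1})$ is a uniform edge between layers $i$ and $i+1$ of the cube. Counting each edge from both ends,
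$$\mathbb E\sum_{\ell:\,m_{\ell g}=1}\mathrm{TV}(P_X,P_{X^{\ell g}})=\sum_{i=0}^{N_g-1}\frac{(N_g-i)+(i+1)}{N_g+1}\,\tau_i=\sum_i\tau_i.$$

Let $D=\lceil4E_{\rm sum}\rceil$. The $g$-th sums of $x^i$ and $x^{i+D}$ differ by $2D$, so Markov's inequality gives $\mathrm{TV}(P_{x^i},P_{x^{i+D}})\ge1/2$. By the triangle inequality, $\sum_i\tau_i\ge\frac12(N_g/D-1)$. Summing over $g$ and using (8),
$$\varepsilon L\ge\frac12\Big(\sum_gN_g/D-G\Big).$$
Finally, (4) implies $E_{\rm sum}\ge1/2$, so $D\le6E_{\rm sum}$. ∎

*Proof of Theorem V.1.* We have $\sum_gN_g\ge L\kappa/2$ and $G\le\varepsilon L$. So Lemma V.3 gives the gridwise lower bound $\kappa/(36\varepsilon)$. Adding independent $\mathrm{Lap}(2k/\varepsilon)$ noise to the sums gives the gridwise upper bound $12\kappa/\varepsilon$. Proposition V.1 is the upper bound for general mechanisms.

For the remaining lower bound, let $M$ be $\varepsilon$-DP with $E=E_{\rm sum}(M)$. Apply Section IV with $E_g=UE/(2N_g)$. Then $a_{\ell g}=m_{\ell g}/(4E)$ and $a([L],g)\ge Lp_g/(8E)$.

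Fix $g$, and let $h=Lp_g/(8E)$. Each of the first $g$ grids has total weight at least $h$. If $h\ge1$, Lemma IV.1 gives $g\le64\varepsilon L/h$, that is, $E\ge gp_g/(512\varepsilon)$. If $h<1$, then $E>Lp_g/8\ge gp_g/(8\varepsilon)$.

Next, apply Lemma IV.2 with $T=[L]$, $S=[G]$ and $\lambda^2=\ln L/(12\kappa)$. Its hypothesis holds because $e^{\lambda^2k}\le\sqrt L$, $\ k\le G$ and $\varepsilon^2\sqrt L\ge G^3$. We obtain $L\kappa/(8E)\le24\varepsilon L/\lambda$, so $E\ge c\sqrt{\kappa\ln L}/\varepsilon$. Together, the two bounds give $E\ge c\mu/\varepsilon$. ∎

## VI. The Cube-Root Law

The ratio $\kappa/\mu$ is large when all dyadic blocks of grids attract equally many visits. This is Zipf's law.

**Corollary VI.1.** *For all sufficiently large $G$ and all $G^{-4}\le\varepsilon\le1$, there is a $\{0,1\}$-valued array with $G$ grids, $L=G^{30}$ users and $k\le12\ln^3G$ on which*
$$\inf_{M\ \varepsilon\text{-DP}}E_{\rm sum}(M)=\Theta\Big(\frac{\ln^2G}\varepsilon\Big),\qquad\inf_{M\text{ gridwise }\varepsilon\text{-DP}}E_{\rm sum}(M)=\Theta\Big(\frac{\ln^3G}\varepsilon\Big).$$
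*In particular, $\gamma(\mathbf m,\varepsilon)\ge c\ln G$.*

*Proof.* Take $p_g=\min\{1,(\ln^2G)/g\}$. For large $G$, we have $\frac12\ln^3G\le\kappa\le2\ln^3G$, and hence $\mu=\Theta(\ln^2G)$. All hypotheses of Theorem V.1 hold. ∎

This one family attains all three terms of the minimum in Theorem IV.1, up to constants.

**Theorem VI.1.** *Let $k\ge1$, and consider arrays in which every user occupies at most $k$ grids.*

1. *For $e^{-k^{1/3}}\le\varepsilon\le1$, the supremum of $\gamma(\mathbf m,\varepsilon)$ over these arrays is $\Theta(k^{1/3})$.*
2. *For $1/k\le\varepsilon\le1$, the supremum over those that are contiguous is $\Theta(\ln2k)$.*

*Proof.* Both upper bounds follow from Theorem IV.1. Since $\gamma\ge1$, it suffices to prove the lower bounds for large $k$.

For part 1, take $G=\lfloor e^{k^{1/3}/3}\rfloor$. Then $12\ln^3G\le k$ and $\varepsilon\ge G^{-4}$. Corollary VI.1 gives an array whose optimal error is $\Theta(k^{2/3}/\varepsilon)$ and whose optimal gridwise error is $\Theta(k/\varepsilon)$.

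For part 2, take $G=k$ in Corollary VI.1, and place the grids consecutively on a line. Replace every entry $1$ of the array by $L$, and every entry $0$ by $1$. Every user now occupies all $k$ grids, so the array is contiguous.

Each new grid sum is $L$ times the old one, plus a term of absolute value at most $L$. Ignoring that term gives a joint mechanism with error $O(L\ln^2k/\varepsilon)$. Conversely, fixing $x_{\ell g}=0$ at the newly occupied entries turns a gridwise mechanism for the new array into one for the old array. So every gridwise mechanism has error $\Omega(L\ln^3k/\varepsilon)$. ∎

*Remark (equal grid sizes).* The separation in part 1 also holds for the unweighted error $\max_gE_g$. Pad each grid to exactly $L$ samples with new users who contribute one sample each. The joint mechanism releases their sums separately, with $\mathrm{Lap}(2/\varepsilon)$ noise. The gridwise lower bound persists on fixing their samples.

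*Remark (correlated noise).* The gain cannot be obtained by adding data-independent noise to the true sums, as the $K$-norm mechanism of [6] does. On a $\{0,1\}$-valued array, restrict such noise to the $k$ grids of a busiest user. It remains $\varepsilon$-DP for the array consisting of $n$ copies of that user. For large $n$, Lemma IV.1 with $h=n/(4E_{\rm sum})$ gives $E_{\rm sum}\ge k/(256\varepsilon)$.

## VII. Conclusion

We determined the largest improvement that joint release can make over composition, in the worst-case setting of [1], [2]. For $e^{-k^{1/3}}\le\varepsilon\le1$, clipping with Laplace noise is within a factor $O(k^{1/3})$ of every pure user-level DP mechanism on every public occupancy array. Arrays with Zipf popularities attain this factor. For contiguous routes and $1/k\le\varepsilon\le1$, the tight factor is logarithmic in $k$.

Two questions remain open. Balanced-Envelope has large constants, and we do not know how to sample from it in polynomial time. We also do not know the largest gain when $\varepsilon$ is much smaller than $e^{-k^{1/3}}$, where the term $\ln(1/\varepsilon)$ dominates in Theorem IV.1.

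## References

[1] V. A. Rameshwar, A. Tandon, P. Gupta, A. V. Singh, N. Chakraborty, and A. Sharma, "Mean estimation with user-level privacy for spatio-temporal IoT datasets," arXiv:2401.15906, 2024.

[2] V. A. Rameshwar and A. Tandon, "On improving the composition privacy loss in differential privacy for fixed estimation error," arXiv:2405.06261, 2024.

[3] V. A. Rameshwar and A. Tandon, "Bounding user contributions for user-level differentially private mean estimation," arXiv:2502.04749, 2025.

[4] W. Krichene, P. Jain, S. Song, M. Sundararajan, A. Thakurta, and L. Zhang, "Multi-task differential privacy under distribution skew," arXiv:2302.07975, 2023.

[5] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.

[6] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[7] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

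[8] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, vol. 7, no. 2, 2016.

[9] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[10] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418, 2026.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[12] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

[13] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith, "Analyzing graphs with node differential privacy," in *Proc. TCC*, 2013.
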